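# A short self-contained proof for inverse linear programming under the $l_1$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a feasible solution of an LP problem with equality constraints and bounds on the variables, the inverse problem asks for the cost vector nearest to the given one, in the $l_1$ norm, under which this solution is optimal. Zhang and Liu proved that the inverse problem is equivalent to an explicit LP problem. We give a short proof which does not assume LP duality, complementary slackness or Farkas' lemma. One quadratic function is minimized over a box, and its gradient at the minimizer yields an optimal adjustment of the costs. The same argument gives the min–max formula for the problem, from which the known reductions of the inverse minimum cost flow and inverse assignment problems follow.

*Keywords:* Inverse problem; Linear programming; Quadratic penalty; Min–max formula; Minimum cost flow; Assignment problem

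*AMS classification:* 90C05, 90C08, 90C27

## 1. Introduction

In an inverse optimization problem a feasible solution $x^0$ is prescribed, and one looks for the smallest change of the costs that makes it optimal. Such problems arise when the solution of a model can be observed more reliably than its costs. A survey is given in [7].

In [5], Burton and Toint studied the inverse shortest path problem under the $l_2$ norm. In [14], Zhang and Liu treated general LP problems under the $l_1$ norm. Their main result, Theorem 2.4 together with its bounded-variable extension (2.9), expresses the inverse problem as another LP problem. Ahuja and Orlin [1] gave a more direct derivation which allows weights, and a related model is treated in [8].

These derivations all start from the complementary slackness theorem, and the difficulty lies in that theorem. Indeed, the result of Zhang and Liu contains Farkas' lemma as a special case (see Remark 2.4). A complete proof along these lines therefore has three stages: a proof of Farkas' lemma or of the optimality conditions, a reformulation of the inverse problem, and, for the dual form used in network applications, a further use of duality. Short treatments of the first stage use closedness of finitely generated cones [9], pivoting [2], perturbation [6], or induction on minimally infeasible systems (see [13]).

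In this paper the three stages are replaced by one minimization. The $l_1$ norm and the active bounds at $x^0$ determine a box, on which we minimize the cost plus a quadratic penalty. As the box has finitely many faces, one sufficiently large penalty parameter is enough. The proof needs no induction, basis, separation theorem or passage to the limit. It uses only the existence of a minimum of a continuous function on a compact set, and the sign of a derivative at a minimum.

The penalty idea is not new. McShane [12] used it to prove the Lagrange multiplier rule, and Korman, McCann and Seis [10] used it, with a limit in the parameter, to prove LP duality. Bertsekas [4] and Mangasarian [11] showed that a finite parameter gives exact multipliers for LP problems. What we contribute is the face argument of Lemma 2.1, which obtains this exactness without knowing beforehand that multipliers exist, and its use on a box that solves the inverse problem directly. We have not found this argument elsewhere. The results themselves are known.

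Section 2 contains the whole proof of the main theorem. Sections 3 and 4 deduce the reductions for minimum cost flow and assignment problems.

## 2. General inverse LP problems

Let $A$ be a real $m\times n$ matrix with columns $P_1,\dots,P_n$, and let $x^0$ be a feasible solution of

$$
\text{(BLP)}\qquad \min\{cx \mid Ax=b,\ l\le x\le u\},
$$

where $-\infty\le l_j<u_j\le+\infty$ for each $j$. Costs and multipliers are row vectors. We write $\|\cdot\|$ for the $l_1$ norm and $\|\cdot\|_2$ for the Euclidean norm. Let $\mathcal F(x^0)$ be the set of cost vectors under which $x^0$ is optimal. The inverse problem is

$$
\min\{\|\tilde c-c\| \mid \tilde c\in\mathcal F(x^0)\}. \tag{2.1}
$$

Put

$$
J^-=\{j\mid x_j^0=l_j\},\qquad J^0=\{j\mid l_j<x_j^0<u_j\},\qquad J^+=\{j\mid x_j^0=u_j\}.
$$

The LP problem of Zhang and Liu is

$$
\min\{\|\theta\| \mid \pi\in\mathbb R^m \text{ and } \theta\in\mathbb R^n \text{ satisfy (2.3) and (2.4)}\}, \tag{2.2}
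$$

where the constraints are

$$
c_j+\theta_j-\pi P_j\ \begin{cases}\ge 0, & j\in J^-,\\ =0, & j\in J^0,\\ \le 0, & j\in J^+,\end{cases} \tag{2.3}
$$

$$
\theta_j\ge0\quad (j\in J^-),\qquad \theta_j\le 0\quad (j\in J^+). \tag{2.4}
$$

For $l=0$ and $u=+\infty$ this is problem (2.8) of [14]. For general bounds it is problem (2.9) of [14], after changing the sign of $\theta_j$ on $J^0\cup J^+$.

Define the box $B=B_1\times\dots\times B_n$ by

$$
B_j=[0,1]\ \ (j\in J^-),\qquad B_j=[-1,1]\ \ (j\in J^0),\qquad B_j=[-1,0]\ \ (j\in J^+).
$$

A *face* of $B$ is a subset obtained by fixing some of the coordinates, possibly none, at endpoints of their intervals.

**Lemma 2.1.** *There exist $\pi\in\mathbb R^m$ and $y\in B$ with $Ay=0$ such that, for $r=c-\pi A$, the coordinate $y_j$ is the left endpoint of $B_j$ whenever $r_j>0$, and the right endpoint whenever $r_j<0$.*

**Proof.** Consider

$$
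f(w)=cw+\tfrac t2\|Aw\|_2^2 .
$$

If a face of $B$ does not meet $\ker A$, then by compactness $\|Aw\|_2$ has a positive minimum on it. There are finitely many faces, so we can fix $t>0$ such that $f>0$ on every face that does not meet $\ker A$.

Let $z$ minimize $f$ over $B$. Since $f(z)\le f(0)=0$, every face containing $z$ meets $\ker A$.

Put $\pi=-t(Az)^T$, so that $r=c-\pi A$ is the gradient of $f$ at $z$. If $r_j>0$, then $z_j$ is the left endpoint of $B_j$, for otherwise a small decrease of $z_j$ would reduce $f$. Likewise, $z_j$ is the right endpoint if $r_j<0$. Hence

$$
\{w\in B\mid w_j=z_j\text{ whenever } r_j\ne0\}
$$

is a face containing $z$. Take for $y$ any point of this face in $\ker A$. $\square$

**Theorem 2.2.** *Let $x^0$ be any feasible solution of* (BLP).

(a) *Problems* (2.1) *and* (2.2) *have optimal solutions, and both optimal values are equal to*

$$
\max\{-cy\mid Ay=0,\ y\in B\}. \tag{2.5}
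$$

(b) *A vector $\tilde c$ is optimal for* (2.1) *if and only if $\tilde c=c+\theta$ for some optimal solution $(\pi,\theta)$ of* (2.2).

**Proof.** We begin with two direct observations. If $(\pi,\theta)$ satisfies (2.3), then for every feasible $x$,

$$
(c+\theta)(x-x^0)=\sum_j(c_j+\theta_j-\pi P_j)(x_j-x_j^0)\ge0,
$$

because $A(x-x^0)=0$ and each term is nonnegative. Thus

$$
\text{(2.3) implies } c+\theta\in\mathcal F(x^0). \tag{2.6}
$$

Next, let $\tilde c\in\mathcal F(x^0)$, $y\in B$ and $Ay=0$. Then $x^0+\varepsilon y$ is feasible for small $\varepsilon>0$, so $\tilde cy\ge0$. As all $|y_j|\le 1$,

$$
-cy\le(\tilde c-c)y\le\|\tilde c-c\|. \tag{2.7}
$$

(a) Take $\pi$, $y$ and $r$ from Lemma 2.1, and put

$$
\theta_j=\begin{cases}0, & \text{if } j\in J^-,\ r_j>0,\ \text{ or if } j\in J^+,\ r_j<0,\\ -r_j, & \text{otherwise.}\end{cases} \tag{2.8}
$$

The left side of (2.3) is $r_j+\theta_j$, so (2.3) and (2.4) hold in both cases. By the lemma, in the first case $y_j=0$, and in the second case either $r_j=0$ or $y_j=-\operatorname{sgn}r_j$. Therefore $|\theta_j|=-r_jy_j$ for all $j$, and

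$$
\|\theta\|=-ry=-cy .
$$

By (2.6) and (2.7), every objective value of (2.2) is an objective value of (2.1), and every objective value of (2.1) is at least every objective value of (2.5). Hence $(\pi,\theta)$, $c+\theta$ and $y$ are optimal for the three problems, with the same value.

(b) The "if" part follows from (a) and (2.6). Conversely, let $\tilde c=c+\theta$ be optimal for (2.1). Apply (a) with $\tilde c$ in place of $c$. The optimal value is then zero, so there is a $\pi$ for which $(\pi,\theta)$ satisfies (2.3). If some $\theta_j$ violated (2.4), replacing it by $0$ would preserve (2.3), and by (2.6) we would obtain a member of $\mathcal F(x^0)$ closer to $c$. So $(\pi,\theta)$ is feasible for (2.2), and it is optimal by (a). $\square$

This completes the proof of the main theorem. The next example shows the lemma at work: the minimizer $z$ need not satisfy $Az=0$, yet it gives an exact $\pi$.

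**Example 2.3.** Let $A=(2,-1)$, $b=0$, $l=0$, $u=+\infty$, $x^0=0$ and $c=(-2,0)$, so that $B=[0,1]^2$. For every $t>1$ the minimizer of $f$ is $z=(\frac12+\frac1{2t},\,1)^T$, and $Az=1/t$. Thus $\pi=-1$ and $r=(0,-1)$. The face $w_2=1$ meets $\ker A$ at $y=(\frac12,1)^T$. Formula (2.8) gives $\theta=(0,1)$, and $\|\theta\|=1=-cy$.

**Remark 2.4.** Let $l=0$ and $u=+\infty$. Formula (2.8) is then the adjustment of Zhang and Liu: $c+\theta$ is the vector called $c^\pi$ in [14]. Every such vector lies in $\mathcal F(x^0)$ by (2.6), and we have shown that one of them is optimal, which is their Theorem 2.3.

The case of optimal value zero gives the optimality conditions which they quote as their Lemma 2.1. If also $b=0$ and $x^0=0$, this case says that $\pi A\le c$ has a solution whenever $cx\ge0$ for all nonnegative $x\in\ker A$. This is Farkas' lemma, so any proof of the theorem must either prove or quote a statement of that strength.

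**Remark 2.5.** For the weighted norm $\sum_j d_j|\theta_j|$ with all $d_j>0$, considered in [1], replace $B_j$ by $d_jB_j$. The same proof applies, now with $d_j|\theta_j|=-r_jy_j$.

## 3. Inverse minimum cost flow problem

Let $A$ be the node–arc incidence matrix of a network, and let $x^0$ be a feasible flow. Form the residual network as follows. For each arc $(i,j)$, include a forward arc of cost $c_{ij}$ if $x^0_{ij}<u_{ij}$, and a reverse arc of cost $-c_{ij}$ if $x^0_{ij}>l_{ij}$. Give every residual arc capacity $1$. The reduction in Section 3 of [14] now needs no separate dualization.

**Corollary 3.1.** *The optimal value of the inverse minimum cost flow problem under the $l_1$ norm is the negative of the minimum cost of a circulation in this residual network.*

**Proof.** Given a residual circulation, let $y_{ij}$ be the flow on the forward arc minus the flow on the reverse arc, counting a missing arc as zero. Then $y\in B$, $Ay=0$, and the circulation has cost $cy$. Every $y\in B$ with $Ay=0$ arises in this way, from its positive and negative parts. Now apply Theorem 2.2(a). $\square$

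## 4. Inverse assignment problems

For a set $\mathcal A\subseteq\{1,\dots,n\}^2$ of admissible pairs, consider

$$
\text{(AS)}\qquad \min\Big\{\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\ \Big|\ \sum_jx_{ij}=1\ \text{for all } i,\ \ \sum_ix_{ij}=1\ \text{for all } j,\ \ x\ge0\Big\}.
$$

The bounds $x_{ij}\le1$ are implied, so we regard (AS) as (BLP) with $l=0$ and $u=+\infty$. Let $x^0$ be a feasible 0–1 solution, numbered so that $x^0_{ii}=1$ for all $i$. Let $x^*$ be an optimal solution of (AS), which exists by compactness.

The following is Theorem 4.3 of [14], in the explicit form given by the algorithm there. The comparison with $x^*$ used in the proof is known; see [1], and Theorem 11 of [3], where it is credited to Hajdu.

**Theorem 4.1.** *The problem*

$$
\max\Big\{\sum_i(\alpha_i+\beta_i)\ \Big|\ \alpha_i+\beta_j\le c_{ij},\ (i,j)\in\mathcal A\Big\} \tag{4.1}
$$

*has an optimal solution. For any optimal $(\alpha,\beta)$, the costs*

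$$
c^*_{ii}=\alpha_i+\beta_i,\qquad c^*_{ij}=c_{ij}\quad(i\ne j)
$$

*solve the inverse assignment problem under the $l_1$ norm, and $\|c^*-c\|=cx^0-cx^*$.*

**Proof.** Every feasible solution of (4.1) satisfies

$$
\sum_i(\alpha_i+\beta_i)=\sum_{(i,j)\in\mathcal A}(\alpha_i+\beta_j)x^*_{ij}\le cx^*.
$$

The inverse problem at $x^*$ has value zero. Hence Theorem 2.2(a) provides a feasible $(\alpha,\beta)$ with $\alpha_i+\beta_j=c_{ij}$ whenever $x^*_{ij}>0$. So (4.1) attains the value $cx^*$.

Now let $(\alpha,\beta)$ be any optimal solution of (4.1). Then $\alpha_i+\beta_j\le c^*_{ij}$, with equality for $i=j$, so $c^*\in\mathcal F(x^0)$ by (2.6). Moreover,

$$
\|c^*-c\|=\sum_i(c_{ii}-\alpha_i-\beta_i)=cx^0-cx^*.
$$

The vector $y=x^*-x^0$ lies in $B$ and satisfies $Ay=0$. By (2.7), no member of $\mathcal F(x^0)$ is closer to $c$. $\square$

## References

[1] R.K. Ahuja and J.B. Orlin, Inverse optimization, *Oper. Res.* **49** (2001) 771–783.

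[2] D. Avis and B. Kaluzny, Solving inequalities and proving Farkas's lemma made easy, *Amer. Math. Monthly* **111** (2004) 152–157.

[3] K. Bérczi, L.M. Mendoza-Cadena and K. Varga, Inverse optimization problems with multiple weight functions, arXiv:2201.03078 (2022).

[4] D.P. Bertsekas, Necessary and sufficient conditions for a penalty method to be exact, *Math. Programming* **9** (1975) 87–99.

[5] D. Burton and Ph.L. Toint, On an instance of the inverse shortest paths problem, *Math. Programming* **53** (1992) 45–61.

[6] A. Forsgren and M.H. Wright, An elementary proof of linear programming optimality conditions without using Farkas' lemma, arXiv:1407.1240 (2014).

[7] C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, *J. Combin. Optim.* **8** (2004) 329–361.

[8] J. Jia, X. Guan, X. Qian and P.M. Pardalos, Restricted inverse optimal value problem on linear programming under weighted $l_1$ norm, arXiv:2308.10563 (2023).

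[9] W. Kager, A short simple proof of closedness of convex cones and Farkas' lemma, arXiv:2208.11678 (2022).

[10] J. Korman, R.J. McCann and C. Seis, A penalization approach to linear programming duality with application to capacity constrained transport, arXiv:1309.3022 (2013).

[11] O.L. Mangasarian, A Newton method for linear programming, *J. Optim. Theory Appl.* **121** (2004) 1–18.

[12] E.J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* **80** (1973) 922–925.

[13] B. von Stengel, Zero-sum games and linear programming duality, arXiv:2205.11196 (2022).

[14] J. Zhang and Z. Liu, Calculating some inverse linear programming problems, *J. Comput. Appl. Math.* **72** (1996) 261–273.
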